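# What Cures Incidental Polysemanticity? A Noise Threshold for Monosemantic Training in a Toy Autoencoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Lecomte et al. argued that an $\ell_1$-regularized ReLU autoencoder with $n$ one-hot features acquires polysemantic neurons by accident unless it has about $n^2$ neurons. They identified hidden-layer noise as a second cause, and asked whether training can be steered away from the phenomenon. We prove that in their model the two causes together form a cure.

Add Gaussian noise of standard deviation $\sigma$ to the hidden layer and penalize the noisy activations. Suppose that $n$ is large, $C/\sqrt n\le\sigma\le1$, and the penalty is polynomially small. Then at every width $m\ge n$, every local minimum of the expected loss is close to one of two explicit codes, in which each active neuron is selective for a single feature. Perturbed gradient descent approaches such a code in polynomial time from any initialization of norm at most $m$. After the noise is switched off and the penalty is reset, gradient flow converges to an exact global minimum of the original loss with at most one polysemantic neuron.

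The order of the noise threshold is optimal. For $\sigma=c/\sqrt n$ with fixed $0<c<2$, large $n$ and a small enough penalty, there are local minima in which almost $n$ neurons serve four features each.

## 1 Introduction

A neuron is *polysemantic* when it responds to several unrelated features, and such neurons make networks hard to interpret. The standard explanation is a shortage of neurons (Elhage et al., 2022). Much of the theory concerns that regime; see the survey of Shi et al. (2026).

Lecomte et al. (2023) gave an explanation that needs no shortage. Under a sparsity penalty, each feature settles on a neuron chosen largely by the initialization, and two features may choose the same one. Their heuristics and experiments give about $n^2/4m$ polysemantic neurons for $n$ features and $m$ neurons. They called this *incidental* polysemanticity and showed that certain kinds of hidden noise also produce it. Since quadratic width is unrealistic, they asked whether a change to training alone could remove it, and what this would cost in performance.

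Remedies are known for other architectures. Jermyn et al. (2022) steer toy networks experimentally through their hidden biases. Chen et al. (2025) prove feature recovery for sparse autoencoders trained with bias adaptation. Bricken et al. (2023) show that noise can induce sparse representations. For the model of Lecomte et al., we know of no earlier result that describes all local minima or the outcome of training from an arbitrary start.

### 1.1 A cure made of the two causes

Gaussian noise looks like a poor candidate. It is rotationally symmetric, so by itself it cannot prefer any basis. Together with the $\ell_1$ penalty, however, it has two effects:

- It makes features repel even when their encodings are already orthogonal. The encodings then form a regular simplex, which rules out two features sharing a neuron with opposite signs.
- It smooths the penalty. With enough smoothing, no polysemantic rotation of the simplex is a local minimum.

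Section 2 shows that noise of order $1/\sqrt n$ is enough for both effects, for large $n$ and a polynomially small penalty. The cure needs only $m\ge n$ neurons, needs no favorable initialization, and costs nothing in final loss. Section 3 shows that the description of local minima fails below $2/\sqrt n$. Section 4 compares the results with the observations of Lecomte et al., and Section 5 discusses their limits. Full proofs are in the appendices.

## 2 Monosemanticity from noise and regularization

### 2.1 Network and data

The autoencoder has tied weights $W\in\mathbb R^{n\times m}$, a ReLU on the output and no biases. Its inputs are the basis vectors $e_1,\dots,e_n$. Row $W_i$ is the encoding of feature $i$, and column $k$ holds the weights of neuron $k$. With noise $\xi\sim\mathcal N(0,\sigma^2I_m)$, the hidden activation on input $e_i$ is $W_i+\xi$, and the loss is

$$L_{\sigma,\lambda}(W)=\sum_{i=1}^n\mathbb E\Big[\big\|\mathrm{ReLU}\big(W(W_i+\xi)\big)-e_i\big\|^2+\lambda\|W_i+\xi\|_1\Big].$$

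Setting $\sigma=0$ gives the first model of Lecomte et al. Setting $\lambda=0$ gives their second model with Gaussian noise. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $J=\mathbf 1\mathbf 1^\top$.

### 2.2 Possible solutions

Without noise, and for small $\lambda>0$, the loss is

$$L_{0,\lambda}(W)=\sum_i\Big[(1-\|W_i\|^2)^2+\sum_{j\ne i}(W_i\cdot W_j)_+^2+\lambda\|W_i\|_1\Big].$$

Since $\|w\|_1\ge\|w\|$, its global minima give each feature a distinct pair (neuron, sign), with weight of size $a_\lambda=\arg\min_{a\ge0}\,[(1-a^2)^2+\lambda a]$. A neuron is polysemantic when both of its signs are used. A uniformly random global minimum has $\binom n2/(2m-1)$ such neurons on average, which is about $n/4$ when $m=n$.

With noise, two other codes appear. Let $\Pi=I_n-J/n$ and $\beta=1/(n+\sqrt n)$, and define the $n\times m$ matrices

$$A=\begin{pmatrix}\Pi&0\end{pmatrix},\qquad B=\begin{pmatrix}I_{n-1}-\beta J&0\\-n^{-1/2}\mathbf 1^\top&0\end{pmatrix}.$$

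Both satisfy $UU^\top=\Pi$, so their rows form a regular simplex. Every nonzero column puts a fraction at least $1-2/n$ of its squared norm on one feature, and different columns choose different features. In $B$, one leftover feature is spread thinly over the neurons of the others.

Let $\mathcal M$ be the set of matrices obtained from $A$ or $B$ by permuting rows, permuting columns and changing the signs of columns.

### 2.3 Learning dynamics and loss

There are absolute constants $n_0,C_0,C_1$ such that the next two theorems hold whenever

$$m\ge n\ge n_0,\qquad C_0/\sqrt n\le\sigma\le1,\qquad 0<\lambda\le m^{-C_1}.\tag{1}$$

**Theorem 1 (all local minima are monosemantic).** *Assume (1). There is a scale $r$ with $0.7\le n\sigma r\le0.9$ such that every local minimum $W$ of $L_{\sigma,\lambda}$ satisfies*

$$\operatorname{dist}(W/r,\mathcal M)\le m^{-10}.\tag{2}$$

*For sufficiently small $\lambda$, both $A$ and $B$ occur.*

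**Theorem 2 (training).** *Assume (1), and start from any $W$ with $\|W\|\le m$.*

1. *Run perturbed gradient descent (C. Jin et al., 2017) on $L_{\sigma,\lambda}$, with the parameters of Appendix C. With probability at least $1-\delta$, it returns a matrix satisfying (2) within $\mathrm{poly}(m,1/\lambda,\log(1/\delta))$ steps.*
2. *Take any matrix satisfying (2) and add a uniform random perturbation from the ball of radius $rm^{-10}$. Then run the gradient flow of $L_{0,\lambda'}$ with $\lambda'=\sigma^{-1}n^{-3/2}$. Almost surely, it converges to a global minimum of $L_{0,\lambda'}$ with at most one polysemantic neuron.*

The penalty can afterwards be changed to any value in $(0,1/\sqrt m]$, the range used by Lecomte et al. The flow then only adjusts the common weight $a_\lambda$, and reaches a global minimum for that penalty.

### 2.4 Noise fixes the angles

Without noise, all nonpositive inner products are equally good. With noise, the expected interference $\mathbb E(W_i\cdot W_j+W_j\cdot\xi)_+^2$ is strictly increasing and strictly convex in the inner product. Only a limited amount of negative correlation is available, so it is best to share it evenly.

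The reconstruction loss is not convex in the Gram matrix $WW^\top$. We first confine the lengths of the encodings to a thin shell, and then show that it is strongly convex on that shell (Appendix A). A standard argument for factorized semidefinite programs (Journée et al., 2010) then forces a simplex. The same geometry arises in neural collapse (Zhu et al., 2021).

### 2.5 Regularization picks the neurons

It remains to decide how the simplex is rotated. Under (1) the weights are small compared with $\sigma$, and

$$\mathbb E|w+\xi_k|=\sigma\sqrt{2/\pi}\,\Big(1+\frac{w^2}{2\sigma^2}-\frac{w^4}{24\sigma^4}+\cdots\Big).$$

The sum of the quadratic terms is rotation invariant, so the penalty essentially rewards $\sum W_{ik}^4$.

Over orthogonal matrices, the only local maxima of this sum are signed permutations. This was conjectured by Zhai et al. (2020) and proved by Boumal (2024) and D. Jin (2026). We borrow D. Jin's rotation around a largest entry. His proof finishes by splitting off entries equal to $\pm1$. A simplex has no such entries, and a feature that has chosen a neuron stays coupled to all the others. Appendix B controls this coupling and finds exactly two local maxima up to relabeling, $A$ and $B$.

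## 3 Weaker noise leaves polysemantic minima

**Theorem 3.** *Fix $0<\nu<4$ and let $\sigma=\sqrt{\nu/n}$. For all large $n$, all $m\ge n$ and all sufficiently small $\lambda>0$, the loss $L_{\sigma,\lambda}$ has a local minimum in which at least $n-6$ neurons each have four weights of magnitude between $0.49r$ and $0.51r$. Here $r=\sqrt{1-\nu/4}+o(1)$.*

At this noise level the simplex is still stable. But its edges are long compared with the noise, so the penalty keeps its kinks. These can hold in place a code in which seven features share seven neurons, four to a neuron. Appendix D builds the local minimum from copies of this code.

## 4 Comparing the regimes

| Noise | Length of encodings | Solutions |
|---|---|---|
| $\sigma=0$ | about $1$ | A random global minimum has about $n^2/4m$ polysemantic neurons |
| $\sigma=\sqrt{\nu/n}$, $0<\nu<4$ | about $\sqrt{1-\nu/4}$ on the stable simplex | Some local minima have at least $n-6$ polysemantic neurons |
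| $C_0/\sqrt n\le\sigma\le1$ | about $0.8/(n\sigma)$ | Every local minimum is close to $A$ or $B$ |

The code $B$ has the pattern that Lecomte et al. observed under bipolar noise in their Figure 6. There, seven features own one neuron each, the eighth is spread evenly over those neurons with the opposite sign, and the remaining weights are small and also of the opposite sign. We do not analyze bipolar noise. However, Proposition 6 below applies to the fourth-power regularizer that they derive for it. On a large simplex, theirs is the only stable pattern besides $A$.

## 5 Discussion and future work

In this model, avoiding incidental polysemanticity costs training time but neither width nor final loss. The one possible shared neuron can be removed by the duplication that Lecomte et al. propose. Each attempt succeeds with probability $1/2$ (Appendix C.3), so an exactly monosemantic global minimum is reached even at $m=n$.

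The results have several limits:

- They concern equally frequent one-hot features, and descent on the expected loss rather than on sampled noise.
- The constants in (1) are large and not optimized. The threshold is located only between $2/\sqrt n$ and $C_0/\sqrt n$.
- During the noisy stage the encodings are shorter than the noise, so the network reconstructs well only after the second stage.
- Theorem 3 shows that polysemantic local minima exist, but not that random initialization finds them.

The main open question is whether a period of strong noise has the same effect when features co-occur, or in deeper networks.

## 6 Impact Statement

This is a theoretical study of a toy model. It gives no interpretability guarantee for deployed systems.

## References

- N. Boumal (2024). Maximizing the 4-norm over orthogonal matrices has a benign landscape. *Race to the Bottom* blog.
- T. Bricken, R. Schaeffer, B. Olshausen, G. Kreiman (2023). Emergence of sparse representations from noise. ICML.
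- S. Chen, H. Sheen, X. Xiong, T. Wang, Z. Yang (2025). Taming polysemanticity in LLMs. arXiv:2506.14002.
- N. Elhage et al. (2022). Toy models of superposition. arXiv:2209.10652.
- A. Jermyn, N. Schiefer, E. Hubinger (2022). Engineering monosemanticity in toy models. arXiv:2211.09169.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan (2017). How to escape saddle points efficiently. arXiv:1703.00887.
- D. Jin (2026). Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431.
- M. Journée, F. Bach, P.-A. Absil, R. Sepulchre (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.* 20.
- V. Lecomte, K. Thaman, R. Schaeffer, N. Bashkansky, T. Chow, S. Koyejo (2023). What causes polysemanticity? arXiv:2312.03096.
- D. Shi, X. Li, A. Han, J. M. Hernández-Lobato (2026). Feature superposition in neural networks. arXiv:2609.06862.
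- Y. Zhai, Z. Yang, Z. Liao, J. Wright, Y. Ma (2020). Complete dictionary learning via $\ell_4$-norm maximization over the orthogonal group. *JMLR* 21.
- Z. Zhu et al. (2021). A geometric analysis of neural collapse with unconstrained features. NeurIPS.

## A Lengths and angles under noise

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Put $\varphi_0=\varphi(0)$ and $\Psi(t)=\mathbb E(t+Z)_+=t\Phi(t)+\varphi(t)$. Rescale by setting

$$V=W/\sigma,\quad G=VV^\top,\quad s_j=\|V_j\|,\quad t_{ij}=G_{ij}/s_j,\quad \epsilon=\frac1{n\sigma^2},\quad \lambda_*=\frac{\lambda}{n\sigma^3}.$$

Output $j$ on input $e_i$ is distributed as $\sigma^2(G_{ij}+s_jZ)_+$. Hence $L_{\sigma,\lambda}=n+n\sigma^4\mathcal E$, where

$$\mathcal E(V)=F(G)+\lambda_*P(V),\qquad F(G)=\frac1n\sum_{i,j}f(G_{ij},G_{jj})-2\epsilon\sum_jg(G_{jj}),\qquad P(V)=\sum_{i,k}\chi(V_{ik}).$$

Here $f(x,a)=\mathbb E(x+\sqrt aZ)_+^2$, $g(a)=\mathbb E(a+\sqrt aZ)_+$ and $\chi(v)=\mathbb E|v+Z|$. With $s=\sqrt a$ and $t=x/s$,

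$$f_x=2s\Psi(t),\quad f_a=\Phi(t),\quad f_{xx}=2\Phi(t),\quad f_{xa}=\frac{\varphi(t)}s,\quad f_{aa}=-\frac{t\varphi(t)}{2s^2},$$
$$g'=\Phi(s)+\frac{\varphi(s)}{2s},\qquad g''=\frac{(s^2-1)\varphi(s)}{4s^3},\qquad \chi''=2\varphi.$$

The gradient $M$ of $F$ on symmetric matrices is

$$M_{ij}=\frac{s_j\Psi(t_{ij})+s_i\Psi(t_{ji})}n+\mathbf 1_{i=j}\Big[\frac1n\sum_l\Phi(t_{lj})-2\epsilon g'(s_j^2)\Big].\tag{3}$$

The function $V\mapsto F(VV^\top)$ has gradient $2MV$. Its second derivative in direction $X$ is

$$F''[K,K]+2\langle M,XX^\top\rangle,\qquad K=VX^\top+XV^\top.\tag{4}$$

In Appendices A–C we assume (1). Thus $\lambda_*\le1/n\le\epsilon\le C_0^{-2}$, and $\epsilon$ is as small as we wish.

### A.1 Lengths

Let $N^2=\frac1n\sum_js_j^2$ and $\omega_j=\frac12V_j\cdot\nabla_{V_j}\mathcal E$.

**Lemma 4.** *Suppose $V$ has no zero row.*

*(a) If $N\ge4\epsilon$, then $\sum_j\omega_j\ge0.03\,nN^2$.*

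*(b) If $N\le5\epsilon$, then $\omega_j/s_j=(\frac12+O(\epsilon))s_j-(\varphi_0+O(\epsilon))\epsilon$ for every $j$.*

*The same holds with $(MG)_{jj}$ in place of $\omega_j$.*

*Proof.* The penalty contributes between $0$ and $\lambda_*s_j^2$ to $\omega_j$, so it suffices to treat $(MG)_{jj}$.

(a) Put $H(t)=2t\Psi(t)+\Phi(t)$. By (3),

$$\operatorname{tr}MG=\frac1n\sum_{i,j}s_j^2H(t_{ij})-\epsilon\sum_j\big(2s_j^2\Phi(s_j)+s_j\varphi(s_j)\big).\tag{5}$$

We have $H(t)\ge\frac12+3\varphi_0t+t_+^2$. For $t\le0$, this follows from $\Phi(t)\ge\frac12+\varphi_0t$ and $\Psi(t)\le\varphi_0$. For $t\ge0$, it follows from $H'(0)=3\varphi_0$ and $H''=4\Phi+t\varphi\ge2$.

Let $G_+$ be the entrywise positive part of $G$. For nonnegative unit vectors $x,y$, positive semidefiniteness gives

$$x^\top Gy\ge-\tfrac12(x^\top Gx+y^\top Gy)\ge-\|G_+\|.$$

Apply this to the directions of $\mathbf 1$ and $(s_j)_j$ to get

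$$\sum_{i,j}s_j^2H(t_{ij})\ge\tfrac12n^2N^2-3\varphi_0nN\|G_+\|+\|G_+\|^2\ge0.14\,n^2N^2.$$

So (5) is at least $n[(0.14-2\epsilon)N^2-0.4\epsilon N]\ge0.03\,nN^2$.

(b) We have $|t_{ij}|\le s_i$ and $\Psi(t)\le1+|t|$. The first term of (3) therefore contributes $O(\epsilon s_j^2+\epsilon^2s_j)$ to $(MG)_{jj}$. In the second term, $\frac1n\sum_l\Phi(t_{lj})=\frac12+O(\epsilon)$ and $2s_j^2g'(s_j^2)=\varphi_0s_j+O(s_j^2)$. ∎

A local minimum has no zero row. Indeed, moving a zero row to $tu$, with $\|u\|=1$ and $t>0$, changes $\mathcal E$ by $-2\epsilon\varphi_0t$, plus a term linear in $tu$, plus $O(t^2)$. One of the directions $\pm u$ decreases $\mathcal E$.

Since $2\varphi_0=0.797\ldots$, Lemma 4 places every local minimum in the shell

$$\mathcal K=\{V:\ 0.7\epsilon\le s_j\le0.9\epsilon\text{ for all }j\}.$$

On $\mathcal K$, the derivatives of $F(VV^\top)$ and $P$ up to order three are bounded by $m^{O(1)}$.

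### A.2 Angles

For the running time we must treat approximate local minima. Fix a tolerance $\eta$. Call a quantity *negligible* if it is at most $m^C\eta^c$ in size, for absolute constants $C,c>0$. Write $\approx$ and $\lesssim$ for relations that hold up to a negligible error.

Only finitely many such constants occur. We take $\eta$ to be a fixed negative power of $m$, so small that all negligible quantities below are at most $m^{-10}$. We then choose $C_1$ so that $\lambda_*\le\eta$.

Let $\mathcal O=\{U\in\mathbb R^{n\times m}:UU^\top=\Pi\}$.

**Lemma 5.** *There is $\rho\in[0.7\epsilon,0.9\epsilon]$ such that $\rho\mathcal O$ lies in the interior of $\mathcal K$ and is the set of minimizers of $F(VV^\top)$ on $\mathcal K$. If at $V\in\mathcal K$ this function has gradient $\approx0$ and Hessian $\gtrsim0$, then $\operatorname{dist}(V,\rho\mathcal O)\approx0$.*

*Proof.* The Gram matrices of $\mathcal K$ form a convex set on which $|t_{ij}|\le\epsilon$. Writing $x_j=K_{jj}/s_j$, we have

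$$F''[K,K]=\frac1n\sum_{i,j}\Big[(1+O(\epsilon))K_{ij}^2+2(\varphi_0+O(\epsilon))K_{ij}x_j+\Big(\frac{\epsilon\varphi_0}{2s_j}+O(\epsilon)\Big)x_j^2\Big].$$

Since $\epsilon\varphi_0/(2s_j)>0.22$ and $\varphi_0^2<0.16$, this is at least $c\|K\|^2/n$. So $F$ is strongly convex on this set.

By Lemma 4(b), symmetry and continuity, there is $\rho=(2\varphi_0+O(\epsilon))\epsilon$ for which $(M^*G^*)_{jj}=0$ at $G^*=\rho^2\Pi$. By symmetry, $M^*=\alpha I+\mu J$. The equation for $\rho$ gives $\alpha=0$, and (3) gives $\mu>0$. Thus $\langle M^*,G-G^*\rangle\ge0$ for all $G\succeq0$, which proves the first claim.

For the second claim, $MV\approx0$, and hence $\langle M,G\rangle\approx0$. We show that $M\gtrsim0$. If the $n$-th singular value of $V$ is at least $\|MV\|^{1/2}$ and nonzero, then $M\approx0$. Otherwise there is a unit vector $z$ with $Vz\approx0$, and (4) with $X=xz^\top$ gives $x^\top Mx\gtrsim0$ for every unit vector $x$. Consequently

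$$\frac cn\|G-G^*\|^2\le\langle M-M^*,G-G^*\rangle=\langle M,G\rangle-\langle M,G^*\rangle-\langle M^*,G\rangle\lesssim0.$$

Write $V=G^{1/2}O$, where $O$ has orthonormal rows. Then $\Pi O\in\mathcal O$, and $V\approx\rho\Pi O$ because $\|G^{1/2}-\rho\Pi\|_{\rm op}\le\|G-G^*\|_{\rm op}^{1/2}$. ∎

The scale in Theorem 1 is $r=\sigma\rho$.

## B The stable rotations of a simplex

**Proposition 6.** *Let $m\ge n\ge n_0$. Let $q$ be an even $C^2$ function with $2.97u^2\le q''(u)\le3u^2$ on $[-1,1]$, and put $Q(U)=\sum q(U_{ik})$. Suppose that $U\in\mathcal O$, and that for every skew-symmetric $\Omega$ of norm one, $Q(Ue^{t\Omega})$ has first derivative $\approx0$ and second derivative $\lesssim0$ at $t=0$. Then $\operatorname{dist}(U,\mathcal M)\approx0$. Conversely, $A$ and $B$ are strict local maxima of $Q$ on $\mathcal O$.*

*Proof.* Let $c_k$ be the columns of $U$. They have norm at most $1$ and are orthogonal to $\mathbf 1$. Define

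$$Y=q'(U)\ \text{(entrywise)},\qquad\Lambda=U^\top Y,\qquad\Sigma=U\Lambda U^\top=\Pi YU^\top.$$

Note that $0.99u^2\le q'(u)/u\le u^2$ and $U\Lambda=\Pi Y$.

The first-order condition says $\Lambda\approx\Lambda^\top$. Hence $\Sigma\approx\Sigma^\top$, and

$$\Sigma U\approx U\Lambda^\top U^\top U=U\Lambda^\top\approx\Pi Y.$$

For orthogonal vectors $v,z$ of norm at most $1$, the second-order condition with $\Omega=vz^\top-zv^\top$ reads

$$\sum_{j,l}q''(U_{jl})\big((Uv)_jz_l-(Uz)_jv_l\big)^2\lesssim\|z\|^2v^\top\Lambda v+\|v\|^2z^\top\Lambda z.\tag{6}$$

**Step 1: every neuron is dead or has large norm.** The kernel of $U$ is nontrivial. Take a unit vector $z$ in it, and let $v=U^\top y$ with $y\perp\mathbf 1$. Then (6) becomes

$$\sum_{j,l}q''(U_{jl})y_j^2z_l^2\lesssim y^\top\Sigma y.$$

In particular, $\Sigma\gtrsim0$.

If $\|c_k\|^2<0.6$, choose $y=c_k$ and $z$ proportional to $e_k-U^\top c_k$. Then $z_k^2=1-\|c_k\|^2>0.4$, so

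$$1.18\|c_k\|_4^4\lesssim c_k^\top\Sigma c_k\approx c_k\cdot q'(c_k)\le\|c_k\|_4^4.$$

Thus every column is either *dead*, with $c_k\approx0$, or *live*, with $\|c_k\|^2\ge0.6$.

**Step 2: no entry has intermediate size.** Fix $\theta=10^{-3}$. Suppose some entry has its square in $[\theta,1-\theta]$. Let $u=U_{ik}$ be the largest such entry in absolute value, and put $p=u^2$. It cannot share a row or column with an entry whose square exceeds $1-\theta$, so it is the largest in its row and column. Hence

$$\Xi:=\sum_{j\ne i}U_{jk}^4+\sum_{l\ne k}U_{il}^4\le2p(1-p).$$

Use (6) with $z=e_k$ and $v=U_i-ue_k$, so that $Uv=\Pi e_i-uc_k$. Keeping only row $i$ and column $k$, the left side is at least $2.97p[(1-p)^2+\Xi]-O(1/n)$.

The rows and columns of $Y$ have $\ell_1$ norm at most $1$, so $\bar Y=Y^\top\mathbf 1/n$ has norm at most $n^{-1/2}$. Since $\Lambda^\top U_i=Y_i-\bar Y$, the right side of (6) is

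$$\approx(Y_i-\bar Y)\cdot U_i-2u(Y_{ik}-\bar Y_k)+(1-\tfrac1n)\Lambda_{kk}\le\Xi+3n^{-1/2}.$$

Therefore

$$2.97p(1-p)^2\le(1-p)\Xi+O(n^{-1/2})\le2p(1-p)^2+O(n^{-1/2}),$$

which is false for large $n$.

Call an entry *big* if its square exceeds $1-\theta$. After relabeling, the big entries are $U_{ll}>0$ for $l$ in an initial segment $S$ of $[n]$. Let $T=[n]\setminus S$. Write $Y=D+Y'$, where $D$ contains the entries $Y_{ll}\ge0.98$ for $l\in S$. The rows and columns of $Y'$ have $\ell_1$ norm at most $\sqrt\theta$, so $\|Y'\|_{\rm op}\le\sqrt\theta$.

**Step 3: every live neuron has a big entry.** Suppose $k\notin S$ is live, and put $b=\|c_k\|_\infty\in[\sqrt{0.6/n},\sqrt\theta]$. The symmetry of $\Lambda$ gives

$$D^\top c_k\approx U^\top q'(c_k)-Y'^\top c_k.$$

The right side has $\ell_2$ norm at most $2\sqrt\theta$ and $\ell_\infty$ norm at most $2\sqrt\theta\,b$. So every live column outside $S$ has squared mass at least $1/2$ on the rows $T$, and attains its largest magnitude there.

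Now let $p=U_{ik}^2$ be the largest squared entry in the rows $T$, over *all* columns. We have just shown that $1/(2|T|)\le p<\theta$.

We claim that this new column $k$ is not in $S$. Suppose it is, and let $j\in T$. The symmetry of $\Sigma$, applied to $e_i-e_j$ and $e_k-e_j$, gives

$$(Y_k-Y_j)\cdot(U_i-U_j)\approx(Y_i-Y_j)\cdot(U_k-U_j).$$

Since $\|Y_i\|,\|Y_j\|\le p$, we get $|Y_k\cdot(U_i-U_j)|\lesssim5p$. Separating the big entry of row $k$ yields

$$0.98\,|U_{ik}-U_{jk}|\lesssim5p+2\sqrt{\theta p}\le7\sqrt{\theta p}.$$

Thus $U_{jk}^2\ge p/2$ for all $j\in T$, and column $k$ has squared mass at least $1/4$ on $T$. This is impossible in a column with a big entry.

So $k$ is a live column outside $S$. It follows that $\|c_k\|_\infty^2=p$ and $\Lambda_{kk}\le p$. Put

$$y=e_i-\mathbf 1_T/|T|,\qquad w=U^\top y,\qquad v=w-w_ke_k,\qquad z=e_k.$$

Then $\|w\|=\|y\|\le1$, $\|y\|_1\le2$ and $|w_k|\le2\sqrt p$. Also $(Uv)_i=y_i-w_kU_{ik}\ge1-4p$, so the left side of (6) is at least $2.97p(1-4p)^2$.

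For $j\in T$ we have $0\le Y_{jl}/U_{jl}\le p$ whenever $U_{jl}\neq0$. Hence $\|Y_j-\frac p2U_j\|\le\frac p2$, and

$$w^\top\Lambda w=\tfrac p2\|y\|^2+y^\top\big(Y-\tfrac p2U\big)w\le1.5p.$$

Moreover, $|w^\top\Lambda e_k|=|y\cdot q'(c_k)|\le2p^{3/2}$. The right side of (6) is therefore

$$\approx w^\top\Lambda w-2w_k\,w^\top\Lambda e_k+\|w\|^2\Lambda_{kk}\le2.5p+8p^2.$$

As $1/(2n)\le p<10^{-3}$, this contradicts (6).

All columns outside $S$ are thus dead. Since $\|U\|^2=n-1$, we conclude that $|S|$ is $n$ or $n-1$.

**Step 4: identifying the code.** Let $B'$ be defined like $B$, with $\beta=1/(n-\sqrt n)$ and last row $+n^{-1/2}\mathbf 1^\top$. It is $B$ composed with the reflection along $\mathbf 1\in\mathbb R^{n-1}$.

For $U^*\in\{A,B,B'\}$, define $Y^*,\Lambda^*,\Sigma^*$ as before. The nonzero block of $\Lambda^*$ is a combination of $I$ and $J$. So $\Sigma^*$ is symmetric and $\Sigma^*U^*=\Pi Y^*$. Direct multiplication gives its eigenvalues on $\mathbf 1^\perp$:

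- For $A$, they all equal $d=q'(1-1/n)+q'(1/n)$.
- For $B$ and $B'$, all but one equal $d=q'(1-\beta)+q'(\beta)$. The last is $dn^{-1/2}+O(1/n)$ for $B$, and $-dn^{-1/2}+O(1/n)$ for $B'$.

In each case $d\ge0.98$.

If $|S|=n$, take $U^*=A$. If $|S|=n-1$, choose $U^*\in\{B,B'\}$ so that $U$ is, up to a negligible error, $U^*$ composed with some $O\in SO(n-1)$. Put $\Delta=U-U^*$. In the second case the nonzero singular values of $O-I$ come in equal pairs, so $\|\Delta\|_{\rm op}^2\lesssim\frac12\|\Delta\|^2$. In both cases, therefore,

$$\langle\Sigma^*,\Delta\Delta^\top\rangle\gtrsim0.4\|\Delta\|^2.$$

Since $UU^\top=U^*U^{*\top}$, we have $\Delta U^\top+U\Delta^\top=\Delta\Delta^\top=-\Delta U^{*\top}-U^*\Delta^\top$. Using $\Pi\Delta=\Delta$ and $\Sigma\gtrsim0$,

$$\langle Y-Y^*,\Delta\rangle\approx\tfrac12\langle\Sigma+\Sigma^*,\Delta\Delta^\top\rangle\gtrsim0.2\|\Delta\|^2.$$

On the other hand, the rows of $U$ and $U^*$ have equal norms, which gives $\Delta_{ll}^2\le\frac\theta{1-\theta}\|\Delta_l\|^2$ for $l\in S$. The mean value theorem then gives

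$$\langle Y-Y^*,\Delta\rangle\le3\sum_{l\in S}\Delta_{ll}^2+3\theta\|\Delta\|^2\le7\theta\|\Delta\|^2.$$

Hence $\Delta\approx0$. The case $U^*=B'$ contradicts $\Sigma\gtrsim0$, so $U\approx A$ or $U\approx B$.

**The converse.** Let $U^*\in\{A,B\}$, which is a critical point. Along a curve in $\mathcal O$ through $U^*$ with velocity $X$, the second derivative of $Q$ is

$$\sum q''(U^*_{ik})X_{ik}^2-\langle\Sigma^*,XX^\top\rangle.$$

The first term is $O(1/n)\|X\|^2$. Indeed, $q''\le3/n$ off the big entries, and $X_l\perp U_l^*$ gives $X_{ll}^2=O(1/n)\|X_l\|^2$ on them. The second term is at least $0.9n^{-1/2}\|X\|^2$. So the second derivative is negative. ∎

**Corollary 7.** *If $V\in\mathcal K$, $\|\nabla\mathcal E(V)\|\le\lambda_*\eta$ and $\nabla^2\mathcal E(V)\succeq-\lambda_*\eta I$, then $W=\sigma V$ satisfies (2).*

*Proof.* Since $\lambda_*\le\eta$, Lemma 5 gives $V\approx\rho U$ with $U\in\mathcal O$. The term $F$ is constant along $Ve^{t\Omega}$. Dividing the derivatives of $\mathcal E$ along this curve by $\lambda_*$ shows that $P$ has first derivative $\approx0$ and second derivative $\gtrsim0$. The same then holds along $\rho Ue^{t\Omega}$.

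On $\mathcal O$ we have $P(\rho U)=\text{const}-\frac13\varphi_0\rho^4Q(U)$, where

$$q(u)=\frac{3\,[\chi(0)+\varphi_0\rho^2u^2-\chi(\rho u)]}{\varphi_0\rho^4},\qquad q''(u)=\frac{6}{\rho^2}\big(1-e^{-\rho^2u^2/2}\big).$$

As $0.7/n\le\rho\le0.2$, Proposition 6 applies. ∎

The next lemma does not use (1).

**Lemma 8.** *Suppose that $F(VV^\top)$ is minimized, within some neighborhood of $\rho\mathcal O$, exactly on $\rho\mathcal O$. Let $V^0\in\rho\mathcal O$, and suppose that $P>P(V^0)$ at all points of $\rho\mathcal O$ at distance $b$ from $V^0$. Then, for small $\lambda_*$, $\mathcal E$ has a local minimum within distance $b$ of $V^0$.*

*Proof.* Minimize $\mathcal E$ over the intersection of the closed ball with a thin closed neighborhood of $\rho\mathcal O$. As $\lambda_*\to0$, every limit point of the minimizers lies in $\rho\mathcal O$ and has $P\le P(V^0)$. It is therefore an interior point. ∎

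**Proof of Theorem 1.** Local minima lie in $\mathcal K$ by Appendix A.1, so Corollary 7 gives (2). Both codes occur by Lemma 5, the converse in Proposition 6, and Lemma 8. ∎

## C Rigorous analysis of training

### C.1 With noise

We use the main theorem of C. Jin et al. (2017). Let a function on $\mathbb R^d$ have an $\ell$-Lipschitz gradient, an $\ell'$-Lipschitz Hessian, and initial suboptimality at most $\Gamma$. Let $\alpha\le\ell^2/\ell'$. Their algorithm takes gradient steps of size $c/\ell$. It occasionally adds a random perturbation of norm at most $\alpha/\ell$, and does so only when the gradient norm is at most $\alpha$. With probability $1-\delta$, within

$$O\big(\ell\Gamma\alpha^{-2}\log^4(d\ell\Gamma/\alpha^2\delta)\big)$$

steps, it returns an iterate with gradient norm at most $\alpha$ and Hessian $\succeq-\sqrt{\ell'\alpha}\,I$.

Run this algorithm on $\mathcal E$, which is a rescaling of the loss. Take $\ell,\ell',\Gamma$ to be sufficiently large powers of $m$, and $\alpha=(\lambda_*\eta)^2/\ell'$. At a zero row, use any limit of nearby gradients; the bounds of Lemma 4 pass to the limit.

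Initially $\|V\|\le m^2$, and on this ball (3) bounds the gradient by $m^{O(1)}$. So for large $\ell$, first-order changes dominate in each step:

- By Lemma 4(a), $\|V\|^2$ falls by at least $m^{-O(1)}$ per step while $N\ge4\epsilon$. After polynomially many steps, $N\le5\epsilon$ holds permanently.
- From then on, by Lemma 4(b), rows shorter than $0.78\epsilon$ lengthen and rows longer than $0.82\epsilon$ shorten, by at least $m^{-O(1)}$ per step.
- Unless all lengths lie in $[0.78\epsilon,0.82\epsilon]$, Lemma 4 shows that the gradient norm exceeds $\alpha$, so no perturbation occurs.

Thus the iterates enter the region where all $s_j\in[0.75\epsilon,0.85\epsilon]$ in polynomial time, before any perturbation, and never leave it.

Multiply $\mathcal E$ by a smooth cutoff that equals $1$ near this region and vanishes outside $\mathcal K$. This does not change the later iterates, and the resulting function has the required global bounds. The cited theorem and Corollary 7 now give part 1 of Theorem 2.

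### C.2 Without noise

The loss $L_{0,\lambda'}$ is coercive, and is the sum of a convex function and a function with locally Lipschitz gradient. Its gradient flow therefore exists and is unique:

$$\dot W_i\in4(1-\|W_i\|^2)W_i-4\sum_{j\ne i}(W_i\cdot W_j)_+W_j-\lambda'\partial\|W_i\|_1.$$

**Lemma 9.** *Let $w$ follow the gradient flow of $E(w)=(1-\|w\|^2)^2+\lambda'\|w\|_1$. Suppose that $E(w(0))<1$ and that $w(0)$ has a unique entry $k$ of largest magnitude. Then no entry changes sign or leaves zero, and $w\to\operatorname{sign}(w_k(0))\,a_{\lambda'}e_k$.*

*Proof.* Zero entries stay zero, and the others obey $\frac d{dt}|w_l|=4(1-\|w\|^2)|w_l|-\lambda'$. There are finitely many critical points, so $w$ converges to one. The limit is nonzero because $E<1$, and hence has $1-\|w\|^2>0$.

The gap between $|w_k|$ and any other surviving magnitude is multiplied by $\exp\int4(1-\|w\|^2)\,dt$, which diverges. So only entry $k$ survives. Its limit solves $4a(1-a^2)=\lambda'$, and the smaller positive root has $E>1$. ∎

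**Proof of Theorem 2, part 2.** After relabeling, $\|W(0)/r-U\|\le2m^{-10}$ with $U\in\{A,B\}$. We have $r\le n^{-1/2}$ and $1.1r/\sqrt n\le\lambda'\le1.5r/\sqrt n$.

Call an entry *major* if it corresponds to a big entry of $U$, or to one of the entries $-n^{-1/2}$ of $B$. All other entries are *minor*, and start with magnitude at most $2r/n$.

Let $t_1=4/\sqrt n$. Row norms grow at relative rate at most $4$, so they stay below $2r$ on $[0,t_1]$. As long as all columns have $\ell_1$ norm at most $5r$, the interference force on any entry is at most $80r^3=o(\lambda')$. Under this condition:

- Minor entries shrink at speed at least $0.9\lambda'$. They vanish before $t_1$ and stay zero.
- Major entries grow in magnitude, by a factor $1+o(1)$ in total.

The column norms then stay below $4r$, so the condition holds on all of $[0,t_1]$.

In case $B$, we also check that the last row has no ties. While it feels no interference, the magnitudes $b_k=-W_{nk}$ for $k<n$ obey a common linear equation. Their order is then preserved, and their differences stay $O(rm^{-10})$. Hence, for $i<n$,

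$$W_i\cdot W_n=-b_1\sum_{k<n}W_{ik}+O(r^2m^{-9}).$$

The sum starts at $(1+o(1))r/\sqrt n$. It is nondecreasing, since its major entry grows and its negative minor entries rise to zero. So these inner products stay negative, and the last row feels no interference on $[0,t_1]$. The random perturbation makes the $b_k$ distinct almost surely.

At time $t_1$, each row is a positive multiple of its own basis vector, except that in case $B$ the last row is entrywise nonpositive. Every row has norm $(1+o(1))r$ and at most $n$ nonzero entries, so

$$E(W_i)\le1-(2-1.5-o(1))r^2<1.$$

The independent row flows of Lemma 9 keep all inner products nonpositive, so they solve the full flow. Their limit is a global minimum. It has no shared neuron in case $A$ and exactly one in case $B$. ∎

### C.3 The last shared neuron

If one neuron is shared, then another is unused, because $m\ge n$. Copy the shared neuron into it, divide both by $\sqrt2$, and perturb the four nonzero weights by small i.i.d. continuous noise. The two rows have opposite signs, so they never interfere. By Lemma 9 they choose between the two copies independently and uniformly, and so they separate with probability $1/2$.

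## D Polysemantic minima under weaker noise

We prove Theorem 3 by checking the two hypotheses of Lemma 8. Here $\epsilon=1/\nu$, and implied constants may depend on $\nu$.

### D.1 The simplex is stable

Take $G=\rho^2\Pi$ with $\rho^2=\vartheta n$. For $i\ne j$ we have $t_{ij}=-\Theta(n^{-1/2})$. By (5) and symmetry,

$$(MG)_{jj}/s_j^2=\tfrac12+2\vartheta-2/\nu+o(1).$$

This vanishes at some $\vartheta=1/\nu-1/4+o(1)>0$, which gives $r^2=\sigma^2\rho^2=1-\nu/4+o(1)$. As in Lemma 5, $M=\mu J$ there, now with $\mu=\Theta(n^{-1/2})$. So $\rho\mathcal O$ consists of critical points of $F(VV^\top)$.

At these points $f_{xx}\ge0.9$. Off the diagonal, $f_{aa}\ge0$, and $f_{xa}$ has a common value of order $n^{-1/2}$. On the diagonal, $f_{xa}$, $f_{aa}$ and $g''$ are exponentially small. Therefore

$$nF''[K,K]\ge0.8\|K\|^2-O(n^{-1/2})\|K\|\,\|K\mathbf 1\|.$$

In (4) we have $K\mathbf 1=VX^\top\mathbf 1$, whose norm is $O(\sqrt n)\|X^\top\mathbf 1\|$. So $n$ times (4) is at least

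$$0.5\|K\|^2+\big(2n\mu-O(1)\big)\|X^\top\mathbf 1\|^2.$$

This is positive unless $K=0$ and $X^\top\mathbf 1=0$, that is, unless $X$ is tangent to $\rho\mathcal O$. The first hypothesis of Lemma 8 follows.

### D.2 A rigid block

Let $C_7$ be the circulant matrix with first row $\frac12(-1,1,1,0,1,0,0)$, a classical weighing matrix. It is orthogonal and its columns sum to $1$. We claim that it is *rigid*: if $X$ is supported on the support of $C_7$ and $XC_7^\top+C_7X^\top=0$, then $X=0$.

Write $X_{i,i+a}=(C_7)_{i,i+a}\,x_a(i)$ for $a\in\{0,1,2,4\}$, with indices modulo $7$. The equations are $\sum_ax_a(i)=0$ and

$$x_a(i)+x_0(i+a)=x_{2a}(i)+x_a(i+a),\qquad a\in\{1,2,4\}.$$

For the Fourier mode of a seventh root of unity $\zeta$, they give $\hat x_{2a}-\hat x_0=(1-\zeta^a)(\hat x_a-\hat x_0)$. The product $(1-\zeta)(1-\zeta^2)(1-\zeta^4)$ has modulus $0$ or $\sqrt7$, so it is not $1$. Thus all $\hat x_a$ are equal, and they vanish because their sum does.

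### D.3 The penalty has a barrier

Let $R\in\mathbb R^{n\times m}$ be block diagonal, with $\lfloor n/7\rfloor$ copies of $C_7$, at most six $1\times1$ blocks equal to $1$, and then zero columns. Let $u$ be the indicator of the first $n$ columns, and put $U=\Pi R=R-\mathbf 1u^\top/n\in\mathcal O$.

Let $\mathcal S$ be the support of $R$ and $\mathcal Z$ its complement. Let $\mathcal Z_0\subset\mathcal Z$ consist of the at most $3n$ zeros inside the blocks.

Consider $U+\Delta\in\mathcal O$ with $\|\Delta\|=\gamma$, where $\gamma\le0.005$ is a small constant. With $y=\Delta u$, the constraints give $\mathbf 1^\top\Delta=0$ and

$$R\Delta^\top+\Delta R^\top=-\Delta\Delta^\top+(\mathbf 1y^\top+y\mathbf 1^\top)/n,\qquad\|y\|\le\gamma\sqrt n.\tag{7}$$

The diagonal blocks of the right side have total entrywise $\ell_1$ norm $O(1)$, and Frobenius norm at most $\gamma^2+o(1)$. Applying rigidity block by block gives

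$$\|\Delta_{\mathcal S}\|_1\le C\|\Delta_{\mathcal Z_0}\|_1+O(1),\qquad\|\Delta_{\mathcal S}\|\le C\big(\|\Delta_{\mathcal Z}\|+\gamma^2+o(1)\big).\tag{8}$$

For small $\gamma$, the second bound implies $\|\Delta_{\mathcal Z}\|\ge c\gamma$. Put $h(x)=\min(\rho x^2,|x|)$ and $\mathcal H=\sum_{\mathcal Z}h(\Delta_{ik})$. Splitting the entries at $|x|=1/\rho$ shows that $\mathcal H\ge c\gamma$ for large $n$.

Let $\psi(x)=\chi(\rho x)/\rho$. It is convex, and $\psi''\ge c\rho$ on $[-2/\rho,2/\rho]$. On $\mathcal Z$ we have $|U_{ik}|\le1/n\le1/\rho$. Hence

$$\frac{P(\rho(U+\Delta))-P(\rho U)}\rho\ge\langle\psi'(U),\Delta\rangle+c\mathcal H.\tag{9}$$

Put $b=\psi'(1/n)=O(n^{-1/2})$. Up to exponentially small entries on $\mathcal S$,

$$\psi'(U)=\operatorname{sign}(R)+b\mathbf 1_{\mathcal S}-b\mathbf 1u^\top.$$

We bound the inner product of each term with $\Delta$.

- The last term is orthogonal to $\Delta$.
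- We have $\operatorname{sign}(R)=2R$ except in at most six rows. The diagonal of (7) and $\sum_iy_i=0$ then give $\langle\operatorname{sign}(R),\Delta\rangle\ge-\gamma^2-o(1)$.
- Since $|x|\le h(x)/\sqrt b+\sqrt b/\rho$, the first bound in (8) gives
$$b\|\Delta_{\mathcal S}\|_1\le C\sqrt b\,\mathcal H+O(nb^{3/2}/\rho)+O(b)=o(1)(1+\mathcal H).$$

So (9) is at least $c'\gamma-\gamma^2-o(1)$. This is positive for a small fixed $\gamma$ and large $n$.

Lemma 8 now gives a local minimum with $\|W/r-U\|\le\gamma$ for all sufficiently small $\lambda$. Each of the $7\lfloor n/7\rfloor\ge n-6$ neurons in the blocks $C_7$ has four weights of magnitude within $(\gamma+1/n)r\le0.01r$ of $r/2$. ∎
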